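\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}

\title{One-measurement simultaneous perturbation stochastic approximation:\\
a short proof of convergence and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm SPSA1-A of Li, Xia and Xu minimizes a noisy function at an average cost of one measurement per step. Its strong convergence and asymptotic normality were deduced from the Kushner--Clark lemma, Fabian's theorem and estimates of Spall. We give a short proof of both results that invokes none of these. The main simplification concerns normality, which follows from one scalar inequality for a distance between the rescaled error and its Gaussian limit. No martingale central limit theorem, comparison with a linearized process, or preliminary mean-square rate is needed.
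\end{abstract}

\section{Introduction}
The setting of this paper is the problem
\[
({\rm P})\qquad \min_{x\in\R^n} f(x),
\]
in which $f$ is differentiable, with gradient $g$, and only noisy values $\widetilde f$ of $f$ can be observed. Stochastic approximation, which goes back to Robbins and Monro \cite{RM}, treats (P) by a recursion $\hat x_{k+1}=\hat x_k-a_kd_k$, where $d_k$ estimates $g(\hat x_k)$.

Kiefer and Wolfowitz \cite{KW} built $d_k$ from $2n$ measurements. Spall's simultaneous perturbation algorithm (SPSA) \cite{S92} uses two. For a random sign vector $\xi_k$ and a width $c_k>0$, its direction is
\begin{equation}\label{grad}
\hat g_k=\frac{\widetilde f(\hat x_k+c_k\xi_k)-\widetilde f(\hat x_k-c_k\xi_k)}{2c_k}\,\xi_k,
\qquad
\widetilde f(\hat x_k\pm c_k\xi_k)=f(\hat x_k\pm c_k\xi_k)+\varepsilon_k^\pm .
\end{equation}
Spall \cite{S97} also gave a form with a single measurement, which has an extra term in its limiting covariance. Li, Xia and Xu \cite{LXX} instead follow each step along $-\hat g_k$ by a step that costs no measurement. Their main results are the strong convergence and the asymptotic normality of this method, called SPSA1-A.

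The argument in \cite{LXX} checks the hypotheses of general theorems of Kushner and Clark \cite{KC} and of Fabian \cite{Fab}, partly by reference to \cite{S92}. Most of the work lies in the normality theorem. It is usually proved by finding the limit law of a linearized process and then showing, with separate estimates, that the true process stays close to it \cite{Fab,Ren,Fort}. This suggests a question.

\medskip
\emph{Can the limit law be obtained directly from one step of the algorithm?}
\medskip

We show that it can. We measure the distance to the Gaussian limit with a class of test functions that has two properties. The class is contracted by a step of the limiting Gaussian dynamics, and it contains $\|z\|^2/2$. By the second property, the error due to nonlinearity is controlled by the very distance being estimated, so one inequality suffices. Besides calculus and basic probability, the complete proof uses only the Arzel\`a--Ascoli theorem and the almost sure convergence of $L^2$-bounded martingales.

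Section 2 recalls the algorithm and states the results. Section 3 compares the proof with earlier ones and credits its ingredients, and Section 4 concludes. All proofs are in the Appendix.

\medskip
\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear forms. The Hessian of $f$ is $H(x)$, and $\sgn$ acts entrywise. We put $\F_k=\sigma(\hat x_0,\dots,\hat x_k)$, $E_k=E[\,\cdot\,|\F_k]$ and $\varepsilon_k=\varepsilon_k^+-\varepsilon_k^-$. Brackets $\langle\cdot\rangle$ denote the average over $u\in\{-1,1\}^n$. Convergence in distribution is written $\wto$.

\section{One-measurement SPSA algorithm}

\subsection{The algorithm}
Let
\[
Q=\{u\in\{-1,1\}^n:\ u_1+\dots+u_n\ge0\},\qquad
\rho=\binom{n-1}{\lfloor n/2\rfloor}\Big/|Q|.
\]
This is the constant of \cite{LXX}, because $|Q|$ equals $2^{n-1}$ for odd $n$ and $2^{n-1}+\frac12\binom{n}{n/2}$ for even $n$. Iteration $k$ of SPSA1-A runs as follows.
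\begin{enumerate}
\item Draw $\xi_k$ uniformly from $\{-1,1\}^n$, independently of $\F_k$. Form $\hat g_k$ by \eqref{grad} and put $\rho_k=\rho/\|\hat g_k\|_\infty$.
\item Given everything so far, draw $\hat\xi_k$ uniformly from $\{u\in\{-1,1\}^n: u^T\hat g_k\ge0\}$.
\item Move along $-\hat g_k$ and then along $-\hat\xi_k$, so that in total
\[
\hat x_{k+1}=\hat x_k-a_kd_k,\qquad d_k=(\hat g_k+\hat\xi_k)/(1+\rho_k).
\]
\end{enumerate}
If $\hat g_k=0$, then $\rho_k=\infty$ and $d_k=0$.

Two hypotheses of \cite{LXX} are in force throughout. The noise satisfies $E[\varepsilon_k|\F_k,\xi_k]=0$. For almost every path there are $K<\infty$ and $r>0$ such that $f$ is $C^3$ on each ball $\{x:\|x-\hat x_k\|<r\}$ with $k\ge K$. (The bound on $f^{(3)}$ that is also assumed in \cite{LXX} will not be needed.)

\subsection{Theoretical analysis}
Lemma \ref{lem1} says that SPSA1-A is SPSA with an additional bounded, centered noise. Nothing else about $\hat\xi_k$ or $\rho_k$ is used afterwards.

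\begin{lem}\label{lem1}
We have $d_k=\hat g_k+\zeta_k$, where $\|\zeta_k\|\le2\sqrt n$ and $E_k\zeta_k=0$.
\end{lem}

The following assumptions are those of \cite{LXX}, with the same numbering.

\begin{ass}\label{a1}
The positive numbers $a_k,c_k$ tend to $0$, $\sum a_k=\infty$, and $\sum(a_k/c_k)^2<\infty$.
\end{ass}
\begin{ass}\label{a2}
The sequences $\varepsilon_k^\pm$ and $f(\hat x_k\pm c_k\xi_k)$ are bounded in $L^2$.
\end{ass}
\begin{ass}\label{a3}
The sequence $(\hat x_k)$ is almost surely bounded.
\end{ass}
\begin{ass}\label{a4}
The point $x^*$ is an asymptotically stable equilibrium of $\phi'=-g(\phi)$.
\end{ass}
\begin{ass}\label{a5}
Some compact subset $S$ of the domain of attraction of $x^*$ almost surely contains $\hat x_k$ for infinitely many $k$.
\end{ass}

With the bias $b_k=E_kd_k-g(\hat x_k)$ and the martingale difference $e_k=d_k-E_kd_k$, the algorithm reads
\begin{equation}\label{rec}
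\hat x_{k+1}=\hat x_k-a_k\,[\,g(\hat x_k)+b_k+e_k\,].
\end{equation}
Lemma \ref{lem2} gives the sizes of the two error terms.

\begin{lem}\label{lem2}
Under Assumptions \ref{a1}--\ref{a3}, $b_k=O(c_k^2)$ almost surely and $c_ke_k$ is bounded in $L^2$. If the sequences in Assumption \ref{a2} are bounded in $L^p$ for some $p>2$, so is $c_ke_k$.
\end{lem}

\begin{prop}\label{prop1}
Under Assumptions \ref{a1}--\ref{a5}, $\hat x_k\to x^*$ almost surely.
\end{prop}

We turn to the limit law. Lemma \ref{lem3} is a form of Fabian's theorem, and its short proof is our main contribution.

\begin{lem}\label{lem3}
Let $\Gamma$ be a symmetric positive definite matrix, let $\nu\ge0$, and let $h_k>0$ be numbers with $h_k\to0$ and $\sum h_k=\infty$. Suppose that
\begin{equation}\label{z}
z_{k+1}=(I-h_k\Gamma)z_k+h_kr_k+\sqrt{h_k}\,v_k,
\end{equation}
where $z_k$ and $r_k$ are $\F_k$-measurable, $v_k$ is bounded in $L^{2+\delta}$ for some $\delta>0$, and almost surely
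\[
r_k=o(1+\|z_k\|),\qquad E_kv_k=0,\qquad E_k[v_kv_k^T]\to\nu I .
\]
Then $z_k\wto N\big(0,\nu(2\Gamma)^{-1}\big)$.
\end{lem}

\begin{ass}\label{a6}
The sequences in Assumption \ref{a2} are bounded in $L^{2+\delta}$ for some $\delta>0$.
\end{ass}

\begin{prop}\label{prop2}
Let Assumptions \ref{a1}--\ref{a6} hold, with $a_k\sim ak^{-\alpha}$ and $c_k\sim ck^{-\gamma}$ for positive constants $a,c,\alpha,\gamma$ such that $\beta=\alpha-2\gamma>0$ and $\alpha\le6\gamma$. Suppose that, almost surely, $E_k\varepsilon_k^2\to\sigma^2$ and the functions
\[
\sigma_k^2(\eta)=E[\varepsilon_k^2\,|\,\F_k,\ c_k\xi_k=\eta],\qquad k\text{ large},
\]
are equicontinuous at $\eta=0$. Put $\beta_+=\beta$ if $\alpha=1$ and $\beta_+=0$ if $\alpha<1$, and suppose that $\Gamma=aH(x^*)-\frac12\beta_+I$ is positive definite. Then
\[
k^{\beta/2}(\hat x_k-x^*)\wto N\Big(\mu,\ \frac{a^2\sigma^2}{4c^2}(2\Gamma)^{-1}\Big).
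\]
Here $\mu=0$ if $\alpha<6\gamma$, and $\mu=\Gamma^{-1}T$ if $\alpha=6\gamma$, where
\[
T_l=-\frac{ac^2}{6}\Big[f^{(3)}_{lll}(x^*)+3\sum_{i\ne l}f^{(3)}_{iil}(x^*)\Big].
\]
\end{prop}

These are Propositions 1 and 2 of \cite{LXX}. The second is stated there only for the exact gains $a_k=ak^{-\alpha}$, $c_k=ck^{-\gamma}$, and with a further continuity condition on $\sigma_k^2$. Two points in its printed wording need comment.

\begin{rem}
In \cite{LXX}, $P$ is orthogonal with $aPH(x^*)P^T=\operatorname{diag}(\lambda_i)$, and the covariance is expressed through $M=\frac14a^2c^{-2}\sigma^2\operatorname{diag}\big((2\lambda_i-\beta_+)^{-1}\big)$. Our covariance is $P^TMP$; the printed $PMP^T$ corresponds to the opposite convention for $P$. Positive definiteness of $\Gamma$ is not an extra hypothesis. For $\alpha=1$ it is the stated condition $\beta<2\min\lambda_i$. For $\alpha<1$, stability excludes $\lambda_i<0$, and $M$ is defined only if every $\lambda_i\neq0$.
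\end{rem}

\begin{rem}
Assumption \ref{a6} is introduced in \cite{LXX} to replace Assumption \ref{a2}, but the two labels are interchanged in the printed proposition. Second moments alone do not suffice. Take $n=1$, $f(x)=x^2/2$, $a_k=1/k$ and $c_k=k^{-1/6}$ for $k\ge1$. Let $\varepsilon_k^-=0$, and let the $\varepsilon_k^+$ be independent, equal to $\pm k$ with probability $1/(2k^2)$ each and to $0$ otherwise. Then $\sigma^2=1$, $\zeta_k=0$ and $k\hat x_{k+1}=-\frac12\sum_{j=1}^kj^{1/6}\varepsilon_j\xi_j$. This sum has fourth moment $O(k^{11/3})$, so Assumption \ref{a2} holds. It is eventually constant by the Borel--Cantelli lemma. Hence all hypotheses except Assumption \ref{a6} hold, yet $k^{\beta/2}\hat x_k\to0$ almost surely.
\end{rem}

\section{Comparison with earlier proofs}

\emph{The algorithm.} In \cite{LXX}, the random factor $(1+\rho_k)^{-2}$ and the products of $\hat g_k$ with $\hat\xi_k$ are carried through the variance and covariance computations. Lemma \ref{lem1} removes them at the outset. The conditional mean of $\hat\xi_k$ behind it was found in \cite{LXX} by summing binomial coefficients for each parity of $n$. We use the pairing familiar from the influence of a voter on a majority \cite{OD}.

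\emph{Convergence.} The proof of Proposition \ref{prop1} is the compactness argument of Kushner and Clark \cite{KC}, shortened by the standard device of subtracting the tail of the noise series. We claim no new idea there.

\emph{Normality.} The closest earlier proof is Fabian's \cite{Fab}, of which Renlund \cite{Ren} gives a detailed scalar version. It already contains a contraction, for the characteristic function of a linearized process. In Renlund's account, the coefficients are made uniformly convergent by Egorov's theorem, and four recursions are solved. They concern the characteristic function, the variance of a Gaussian model, the second moment of the linearized process, and the distance from that process to the true one. Fort \cite{Fort} also separates a linear part from a remainder, and applies the central limit theorem for martingale arrays. Haque et al.\ \cite{HWZM} make a similar separation and use Stein's method with mean-square bounds. These works cover other recursions or give rates, which we do not attempt. For Proposition \ref{prop2}, one truncation and the single inequality \eqref{key} replace all of these steps.

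The tools behind \eqref{key} are classical. Replacing an increment by a Gaussian one is Lindeberg's method \cite{Lin}. Distances defined by smooth test functions go back to Zolotarev \cite{Zol}, and their use for recursions is known as the contraction method \cite{NR}; see also \cite{Kat} for discounted sums in a Fourier metric. The map $F\mapsto G$ in Appendix D is an Ornstein--Uhlenbeck (Mehler) transition operator. What we add is the choice of the class \eqref{class}, which bounds the gradient only through its Gaussian mean. This admits $\|z\|^2/2$ and preserves the contraction, so the method applies to the nonlinear recursion itself.

\section{Conclusion}
SPSA1-A differs from SPSA by a bounded martingale difference, which is negligible on the scale $1/c_k$ of the measurement noise. This explains why the two algorithms have the same limit law. That law follows from one contraction inequality. Taking $\zeta_k=0$ gives the same short proof for SPSA with random sign perturbations.

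\appendix

\section{Proof of Lemma \ref{lem1}}
\begin{proof}
Condition on $\F_k$ and $\hat g_k$. If $\hat g_k=0$, then $\zeta_k=0$. Otherwise, since all entries of $\hat g_k$ have the same modulus, $\rho_k\hat g_k=\rho\sgn(\hat g_k)$ and
\[
\zeta_k=\frac{\hat\xi_k-\rho\sgn(\hat g_k)}{1+\rho_k}.
\]
After changing the signs of coordinates we may assume that $\sgn(\hat g_k)=(1,\dots,1)^T$, so that $\hat\xi_k$ is uniform on $Q$. Flipping $u_i$ pairs off the elements of $Q$, except those with $u_i=1$ and $\sum_{j\ne i}u_j\in\{-1,0\}$. There are $\binom{n-1}{\lfloor n/2\rfloor}$ exceptions, so each entry of $\hat\xi_k$ has mean $\rho$. Hence $\zeta_k$ has conditional mean zero. Also $0<\rho\le1$, so its entries have modulus at most $2$.
\end{proof}

\section{Proof of Lemma \ref{lem2}}
\begin{proof}
Let $p\ge2$ be the exponent in the moment assumption. By \eqref{grad} and Lemma \ref{lem1}, $c_kd_k$ is bounded in $L^p$. By Jensen's inequality, so is $c_ke_k=c_kd_k-E_k[c_kd_k]$.

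Fix a path, and let $V$ be the set of points at distance at most $r/2$ from $\{\hat x_k:k\ge K\}$. It is compact by Assumption \ref{a3}, and $f$ is $C^3$ on a neighborhood of it. For large $k$ and $u\in\{-1,1\}^n$, Taylor's formula gives
\begin{equation}\label{q}
q_k(u):=\frac{f(\hat x_k+c_ku)-f(\hat x_k-c_ku)}{2c_k}
=g(\hat x_k)^Tu+\frac{c_k^2}{6}f^{(3)}(\bar x_{k,u})[u,u,u],
\end{equation}
where $\bar x_{k,u}\in V$ and $\|\bar x_{k,u}-\hat x_k\|\le c_k\sqrt n$. By Lemma \ref{lem1},
\begin{equation}\label{d}
d_k=q_k(\xi_k)\xi_k+\frac{\varepsilon_k\xi_k}{2c_k}+\zeta_k,
\qquad\text{so}\qquad E_kd_k=\langle q_k(u)u\rangle .
\end{equation}
Since $\langle uu^T\rangle=I$, we conclude that
\begin{equation}\label{b}
b_k=\frac{c_k^2}{6}\big\langle f^{(3)}(\bar x_{k,u})[u,u,u]\,u\big\rangle=O(c_k^2).
\end{equation}
\end{proof}

\section{Proof of Proposition \ref{prop1}}
\begin{proof}
Take $x^*=0$. By Lemma \ref{lem2} and Assumption \ref{a1}, the partial sums of $\sum a_ke_k$ form an $L^2$-bounded martingale, so the series converges almost surely. Fix a path outside the exceptional null sets, and let $V$ be as in Appendix B. By \eqref{rec}, the points $y_k=\hat x_k-\sum_{j\ge k}a_je_j$ satisfy
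\[
y_k-\hat x_k\to0,\qquad y_{k+1}=y_k-a_k[g(\hat x_k)+b_k].
\]
Let $Y$ be the piecewise linear path with value $y_k$ at time $t_k=\sum_{j<k}a_j$. We must show that $Y(t)\to0$.

As $g$ is bounded and uniformly continuous on $V$, the path $Y$ is bounded and Lipschitz, lies in $V$ eventually, and satisfies $Y'(t)=-g(Y(t))+o(1)$ away from its corners. The Arzel\`a--Ascoli theorem and passage to the limit in the integrated equation give the following fact.
\begin{quote}
$(*)$ If $s_j\to\infty$, then a subsequence of $Y(s_j+\cdot)$ converges, locally uniformly on $[0,\infty)$, to a solution $\phi$ of $\phi'=-g(\phi)$.
\end{quote}
Apply $(*)$ to the times $t_k$ with $\hat x_k\in S$. Then $\phi(0)\in S$, so $\phi(t)\to0$. Every $\phi(t)$ is a limit point of $Y$ at infinity, and therefore $\liminf\|Y(t)\|=0$.

Suppose that $\limsup\|Y(t)\|>R>0$. By Assumption \ref{a4} there is $R_0\in(0,R)$ such that every solution with $\|\phi(0)\|\le R_0$ satisfies $\|\phi\|<R$ and tends to $0$. The path $Y$ crosses from radius $R_0$ to radius $R$ infinitely often. So there are intervals $[s_j,s_j']$, with $s_j\to\infty$, on which $\|Y\|\ge R_0$, and for which $\|Y(s_j)\|=R_0$ and $\|Y(s_j')\|=R$. Apply $(*)$ to these $s_j$, and choose $t$ with $\|\phi(t)\|<R_0$. Far along the subsequence, $\|Y\|<R$ on $[s_j,s_j+t]$, which forces $s_j+t<s_j'$. But also $\|Y(s_j+t)\|<R_0$, a contradiction.
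\end{proof}

\section{Proof of Lemma \ref{lem3}}
\begin{proof}
We may take $\delta\le1$. Let $\lambda$ be the least eigenvalue of $\Gamma$ and let $Z\sim N(0,\nu(2\Gamma)^{-1})$. Let $\mathcal H$ be the class of $C^3$ functions $F:\R^n\to\R$ with
\begin{equation}\label{class}
\|E\nabla F(Z)\|\le1,\qquad \sup\|F^{(2)}\|\le1,\qquad \sup\|F^{(3)}\|\le1,
\end{equation}
and put
\[
\Delta_k=\sup_{F\in\mathcal H}|EF(z_k)-EF(Z)|.
\]
Fix $\theta\in(0,1)$. Suppose first that, from some nonrandom index on,
\begin{equation}\label{loc}
z_k\in L^2\qquad\text{and}\qquad \|r_k\|\le\theta(1+\|z_k\|).
\end{equation}
Constants $C$ will depend only on $\Gamma$, $\nu$ and $\sup E\|v_k\|^2$. Every $F\in\mathcal H$ satisfies $\|\nabla F(z)\|\le1+E\|z-Z\|\le C(1+\|z\|)$, so $\Delta_k$ is finite. Since $\|z\|^2/2$ belongs to $\mathcal H$, we have $E\|z_k\|^2\le C(1+\Delta_k)$.

Take $k$ large, and write $h=h_k$ and $B=I-h\Gamma$, so that $\|B\|=1-\lambda h$. Let $W$ be a centered Gaussian vector, independent of everything else, with covariance
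\[
\nu(2\Gamma)^{-1}(I-B^2)=\nu h\,(I-h\Gamma/2).
\]
Then $BZ+W$ has the law of $Z$. For $F\in\mathcal H$, we pass from $EF(z_{k+1})$ to $EF(Z)$ in three steps.

\emph{Remove $r_k$.} By the mean value theorem and the bound on $\nabla F$,
\[
|EF(z_{k+1})-EF(Bz_k+\sqrt h\,v_k)|
\le C\theta h\,E(1+\|z_k\|+\|v_k\|)^2\le C\theta h(1+\Delta_k).
\]

\emph{Replace $\sqrt h\,v_k$ by $W$.} Expand $F$ to second order at $Bz_k$. For an increment $y$, the remainder is at most $\min(\|y\|^2,\|y\|^3)\le\|y\|^{2+\delta}$. Both increments are centered given $\F_k$, so uniformly in $F$,
\[
|EF(Bz_k+\sqrt h\,v_k)-EF(Bz_k+W)|
\le \frac{nh}{2}\,E\big\|E_k[v_kv_k^T]-\nu I\big\|+O(h^{1+\delta/2})=o(h).
\]
The last equality holds because $E_k[v_kv_k^T]$ converges almost surely and is bounded in $L^{1+\delta/2}$, and hence converges in $L^1$.

\emph{Contract.} Put $G(z)=EF(Bz+W)$. Then $EG(Z)=EF(Z)$, $E\nabla G(Z)=B\,E\nabla F(Z)$, and $\|G^{(j)}\|\le\|B\|^j$ for $j=2,3$. Thus $G/\|B\|\in\mathcal H$, and
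\[
|EF(Bz_k+W)-EF(Z)|=|EG(z_k)-EG(Z)|\le(1-\lambda h)\Delta_k .
\]

Adding the three bounds gives, for all large $k$,
\begin{equation}\label{key}
\Delta_{k+1}\le(1-\lambda h_k)\Delta_k+C\theta h_k(1+\Delta_k).
\end{equation}
If $C\theta\le\lambda/2$, this yields $\Delta_{k+1}-2C\theta/\lambda\le(1-\lambda h_k/2)(\Delta_k-2C\theta/\lambda)$. Since $\sum h_k=\infty$, we get $\limsup\Delta_k\le2C\theta/\lambda$.

It remains to remove \eqref{loc}. Choose $m$, and then $L$, so large that the decreasing events
\[
\Omega_k=\big\{\|z_m\|\le L,\ \ \|r_j\|\le\theta(1+\|z_j\|)\text{ for }m\le j\le k\big\}\in\F_k,\qquad k\ge m,
\]
have an intersection of probability at least $1-\theta$. Run \eqref{z} from time $m$ with initial value $z_m\mathbf 1_{\Omega_m}$, with $r_k\mathbf 1_{\Omega_k}$ in place of $r_k$, and with the same $v_k$. The new process is adapted and equals $z_k$ on $\Omega_k$. It therefore satisfies the inequality in \eqref{loc}, and it lies in $L^2$ by induction. So for every bounded $F\in\mathcal H$, the original process satisfies
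\[
\limsup_{k\to\infty}|EF(z_k)-EF(Z)|\le 2C\theta/\lambda+2\theta\sup|F|.
\]
Let $\theta\to0$. Every smooth function of compact support is a multiple of such an $F$, and so $z_k\wto Z$.
\end{proof}

\section{Proof of Proposition \ref{prop2}}
\begin{proof}
Take $x^*=0$. All asymptotic relations between random quantities below hold almost surely. By Proposition \ref{prop1}, $\hat x_k\to0$. Hence $0\in V$, and $f$ is $C^3$ near $0$.

\emph{Drift.} Since $g(0)=0$, we have $g(\hat x_k)=H(0)\hat x_k+o(\|\hat x_k\|)$. The average $\langle u_iu_ju_mu_l\rangle$ is $1$ if the indices can be split into two equal pairs, and $0$ otherwise. So \eqref{b} gives $b_k/c_k^2\to-T/(ac^2)$. As $k^{\beta/2}c_k^2\sim c^2k^{\alpha/2-3\gamma}$, it follows that $-ak^{\beta/2}b_k\to\Gamma\mu$, both for $\alpha<6\gamma$ and for $\alpha=6\gamma$.

\emph{Noise.} By \eqref{d} and Lemma \ref{lem1},
\[
\big\|c_ke_k-\tfrac12\varepsilon_k\xi_k\big\|\le2\sqrt n\,c_k\big(1+\max_u|q_k(u)|\big).
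\]
The right side is $\F_k$-measurable, and it tends to $0$ by \eqref{q}. Since $E_k|\varepsilon_k|=O(1)$,
\[
c_k^2E_k[e_ke_k^T]=\tfrac14E_k[\varepsilon_k^2\xi_k\xi_k^T]+o(1)
=\tfrac14\big\langle\sigma_k^2(c_ku)\,uu^T\big\rangle+o(1).
\]
By equicontinuity, the $2^n$ numbers $\sigma_k^2(c_ku)$ differ from one another by $o(1)$. Their average is $E_k\varepsilon_k^2$, so each tends to $\sigma^2$. Therefore $c_k^2E_k[e_ke_k^T]\to\frac14\sigma^2I$.

\emph{Rescaling.} Put $h_k=k^{-\alpha}$ and $z_k=k^{\beta/2}\hat x_k-\mu$. Assumption \ref{a1} gives $\sum h_k=\infty$, so $\alpha\le1$. Multiply \eqref{rec} by
\[
(k+1)^{\beta/2}=k^{\beta/2}\big(1+\tfrac12\beta_+h_k+o(h_k)\big)
\]
and insert the two drift estimates. The result is
\[
z_{k+1}+\mu=(I-h_k\Gamma)(z_k+\mu)+h_k\Gamma\mu+h_kr_k+\sqrt{h_k}\,v_k,
\]
where $r_k=o(1+\|z_k\|)$ is $\F_k$-measurable and
\[
v_k=-\kappa_kc_ke_k,\qquad \kappa_k=(k+1)^{\beta/2}k^{\alpha/2}a_k/c_k\to a/c .
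\]
The terms in $\mu$ cancel, leaving \eqref{z}. We have $E_kv_k=0$, the sequence $v_k$ is bounded in $L^{2+\delta}$ by Lemma \ref{lem2}, and $E_k[v_kv_k^T]\to\nu I$ with $\nu=a^2\sigma^2/(4c^2)$. Lemma \ref{lem3} now gives $z_k\wto N(0,\nu(2\Gamma)^{-1})$, which is the assertion.
\end{proof}

\end{document}
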